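# Must deep ResNets get worse before they beat linear predictors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie exhibited a global minimum of a two-block residual network (ResNet) at which the linear fit of the representation does not improve monotonically with depth. Their dataset also has a monotone global minimum. We prove that non-monotonicity can be unavoidable, and we determine the cost of forbidding it. First, on a grid of side $n$ with labels of the same dimension as the inputs, $6\log_2 n$ ReLU neurons give an exact fit. A monotone ResNet with any depth and weights needs $\Omega(n)$ neurons just to halve the risk of the best linear predictor. We find the whole tradeoff between size and intermediate error, up to absolute constants. Second, for scalar labels in any dimension $d\ge2$, we construct $n$ points that a linear predictor fits almost perfectly and a near-identity ResNet fits exactly. Every near-identity ResNet that noticeably beats the linear predictor has a hidden layer whose linear fit is at chance level, unless the Lipschitz constants of its residual parts sum to $\Omega(\log n/d)$. This order is optimal.

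## 1 Introduction

A common account of ResNets says that each block refines the representation it receives. Linear probes of trained networks often support it: their error tends to fall from layer to layer [1]. Boosting and greedy layerwise training [9, 6] build such improvement into the algorithm, and deep supervision [11] rewards it. Recent theory studies progressive approximation [18] and the decay of early-exit losses [13] in ResNets.

For a single block, Shamir [15] proved that local minima are no worse than the best linear predictor. Kawaguchi and Bengio [10] extended this to vector labels. Yun, Sra and Jadbabaie [19] treated multiple blocks under geometric conditions, and explained why induction over blocks fails. At a global minimum on a three-point dataset, their errors of linear fit are $0.3205$, $0.3810$ and $0$ [19, Section 3.2]. One neuron already fits those three points, however, so the detour is optional. *Can every small ResNet that beats the linear predictor be forced to make a detour, and how large must it be?*

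There is related work on the limits of layerwise training. Allen-Zhu and Li [2] study how later layers help correct earlier ones, and Barak et al. [4, Appendix C.7] give a parity example in which layerwise gradients vanish. These works concern training procedures, whereas our bounds apply to all parameter values. In the other direction, Chen et al. [7] obtain improvement guarantees for wide or densely connected variants of ResNets.

Another line of work finds topological limits on what invertible networks can represent [8, 20, 14]. Our targets are easy to represent, and the obstruction concerns the layers on the way. We know of no earlier lower bound on the cost of monotonicity itself.

### 1.1 Summary of contributions

Section 3 gives two motivating examples: a small network that works by scrambling its input, and a way to restore monotonicity when a coordinate can be spared. Section 4 treats ReLU blocks with unrestricted weights.

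▶ On a grid of side $n$, suppose hidden layers may exceed the linear risk by $M^3/n$. The size needed for an exact fit is then $\Theta(n\log M/M)$, in every dimension. It ranges from $\Theta(n)$ to $\Theta(\log n)$.

▶ As a consequence, monotone and deeply supervised ResNets can need exponentially more neurons than unconstrained ones.

Section 5 treats near-identity blocks of arbitrary architecture, with scalar labels.

▶ The fraction of variance explained by a linear probe can be forced to fall from nearly $1$ to nearly $0$ before the network beats the linear predictor.

▶ Avoiding this collapse requires total Lipschitz constant $\Omega(\log n/d)$ on $n$ points. A total of $O(1+\log n/d)$ suffices to fit arbitrary labels monotonically.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $\sigma(t)=\max\{t,0\}$. Expectations are uniform over a finite dataset of pairs $(x,y)\in\mathbb R^d\times\mathbb R^{d_y}$. An $L$-block ResNet computes
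$$h_0(x)=x,\qquad h_l(x)=h_{l-1}(x)+\Phi_l(h_{l-1}(x)),\quad l=1,\dots,L.$$

A *probe* of layer $l$ is an affine function of $h_l$. As in [19, Section 3], we measure a representation by
$$\operatorname{err}_l=\min_{W,c}\ \mathbb E\|Wh_l(x)+c-y\|^2 .$$
Thus $\operatorname{err}_0=\mathfrak R_{\rm lin}$ is the risk of the best linear predictor with intercept, and $\operatorname{err}_L$ is the risk of the network with its best output layer. The network is **monotone** if $\operatorname{err}_0\ge\operatorname{err}_1\ge\dots\ge\operatorname{err}_L$.

In a **ReLU ResNet**, $\Phi_l(z)=V_l\,\sigma(U_lz+b_l)+c_l$, with arbitrary weights and hidden widths. Its **size** $S\ge1$ is the total number of hidden neurons. The offsets $c_l$ are only a convenience, since they can be absorbed into later biases.

## 3 Motivating examples

### 3.1 A small ResNet can beat the linear predictor by shuffling

Take the inputs $0,1,\dots,m-1$ with labels $i+\gamma(-1)^i$, where $0<\gamma\le1$. The identity map has error only $\gamma^2$. To remove this error, the network below shuffles the points until their parity is easy to read. It combines bit extraction [5] with the classical fact that $k$ perfect shuffles restore a deck of $2^k$ cards.

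**Proposition 1.** *Let $m=2^k\ge2$. There is a ReLU ResNet on $\mathbb R$ with $k$ blocks of at most six neurons such that $h_k(i)=i+\gamma(-1)^i$ for $i=0,\dots,m-1$. Every $h_l(i)$ lies in $[0,m-1]$, and every block fixes each point of $(-\infty,-1]\cup[m,\infty)$.*

*Proof.* Let $\pi(j)=2j$ for $j<m/2$ and $\pi(j)=2j-m+1$ for $j\ge m/2$. This is the cyclic left shift of $k$-bit words. The first $k-1$ blocks apply $\pi$, which brings the last bit of $i$ to the front. The last block applies $\pi+\gamma$ on the lower half and $\pi-\gamma$ on the upper half.

Extend each of these maps by the identity outside $(-1,m)$ and by linear interpolation inside. The breakpoints lie in $\{-1,0,m/2-1,m/2,m-1,m\}$. Hence the map minus the identity is a combination of at most six ReLUs. ∎

### 3.2 Spare coordinates make monotonicity cheap

A network that can store its best prediction so far never has to get worse. This limits where a lower bound can hold.

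**Proposition 2.**

*(a) If $d_y$ zero coordinates are appended to the input, any $L$-block ReLU ResNet of size $S$ can be replaced by a monotone one of size $S+d_yL$ with no larger final error.*

*(b) Let $d\ge2$ and $d_y=1$, with inputs in $\{0,\dots,2^b-1\}^d$. Suppose the labels are nonnegative integers whose bits are the outputs of distinct gates of a Boolean circuit on the input bits, with $s$ gates of fan-in at most two. Then a monotone ReLU ResNet of size $O((s+bd)^3)$ fits them exactly, with no appended coordinate.*

*Proof.* On finite data, an always-active neuron computes any scalar affine function. For (a), let each block also overwrite the new coordinates with the optimal probe of its input. This prediction is available at the next layer, so the error cannot increase.

For (b), use coordinate 1 in the same way. Coordinate 2 holds a binary word encoded as a number, in the spirit of [16]. The first block writes there the input bits followed by $s$ zeros, a word of length $w=bd+s$.

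With $O(1)$ neurons, a block can apply any map that is affine on each of the eight ranges determined by the three leading bits. It can therefore shift the word cyclically, swap the first two bits, or overwrite the third by a function of the first two. A full turn of shifts with optional swaps performs one pass of bubble sort, so any permutation of positions takes $O(w^2)$ blocks. Evaluate the gates in order, clear all non-output bits, and move the outputs into place. This takes $O(w^3)$ blocks. ∎

For efficiently computable scalar labels, an exponential size gap is therefore possible only when $d=1$. Section 4 proves such a gap for $d=1$, and more generally whenever $d_y=d$. Section 5 finds a different obstruction for scalar labels when $d\ge2$.

## 4 Monotone ResNets can need exponentially more neurons

### 4.1 Problem setup

Let $d\ge1$, let $n\ge4$ be a power of two, and let $0<\gamma\le1$. The dataset is
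$$x\in\{0,\dots,n-1\}^d,\qquad y=x+\gamma(-1)^{x_1}e_1. \tag{1}$$
The coordinates of $x$ are independent, and least squares gives $\mathfrak R_{\rm lin}=\gamma^2\big(1-\frac3{n^2-1}\big)$. The case $d=1$ has scalar inputs and labels, like the examples of [19].

### 4.2 Theorem statement and discussion

**Theorem 3.** *Consider the dataset (1), and let $M\ge2$ satisfy $M^3\ge n\gamma^2$. Call a network $M$-admissible if*
$$\operatorname{err}_l\le\mathfrak R_{\rm lin}+M^3/n\qquad\text{for all }l<L.$$

*(i) Every $M$-admissible ReLU ResNet of size $S$ satisfies*
$$\operatorname{err}_L\ \ge\ \Big(1-\frac{64\,SM}{n\ln M}\Big)\,\mathfrak R_{\rm lin}.$$

*(ii) If $M\le n$, there is an $M$-admissible ReLU ResNet with $\operatorname{err}_L=0$, size at most $24\,(n/M)\log_2M$, and at most six neurons per block.*

The proof is in Appendix A. It starts from the counting of affine pieces used in depth separations [17]. Depth helps because a single neuron can split many pieces at once. On our dataset a good probe keeps the pieces spread out, so each neuron reaches few of them. An entropy-like potential turns this into a bound that is sharp even in its logarithmic factor.

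**Corollary 4.** *Let $\gamma\le n^{-1/2}$. A ReLU ResNet of size at most $6\log_2n$ fits (1) exactly. In contrast:*

*(a) Every monotone ReLU ResNet has $\operatorname{err}_L\ge(1-200S/n)\,\mathfrak R_{\rm lin}$.*

*(b) Fix an architecture and $\lambda>0$. Suppose the deeply supervised objective $\operatorname{err}_L+\lambda\sum_{l=1}^{L-1}\operatorname{err}_l$ is no larger than its value when all $\Phi_l=0$, as holds at any global minimum. Then*
$$\operatorname{err}_L\ge\big(1-200\,S\,(L+1/\lambda)^{1/3}/n\big)\,\mathfrak R_{\rm lin}.$$

*Proof.* For the exact fit, apply Proposition 1 with $m=n$ to the first coordinate. For (a), take $M=2$. In (b), every $l<L$ has $\operatorname{err}_l\le(L+1/\lambda)\mathfrak R_{\rm lin}\le(L+1/\lambda)/n$, so take $M=2(L+1/\lambda)^{1/3}$. ∎

Part (a) covers every method that appends blocks without increasing the optimally refitted training loss, even with unlimited computation and lookahead. Small $\gamma$ is not essential. For $\gamma=1$, where the label flips the last bit of $x_1$, the choice $M=n^{1/3}$ shows that a monotone network needs $\Omega(n^{2/3}\log n)$ neurons to halve $\mathfrak R_{\rm lin}$.

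The theorem also measures the detour that small networks must make. Fix $A$, and let a network of size at most $A\ln n$ halve $\mathfrak R_{\rm lin}$. For large $n$ it cannot be $M$-admissible with $M=n/(256A)$, so some hidden layer has error $\Omega(n^2)$. For $d=1$, the error thus starts below $1$ and must climb to a constant fraction of the label variance, which is about $n^2/12$.

## 5 Forced collapse in near-identity regions of ResNets

Now let $d\ge2$ and $d_y=1$. We call a ResNet **near-identity** if each $\Phi_l:\mathbb R^d\to\mathbb R^d$ is $\rho_l$-Lipschitz with $\rho_l\le1/2$. The maps $\Phi_l$ are otherwise arbitrary. The **budget** of the network is $\sum_l\rho_l$. The regime $\rho_l=O(1/L)$ of [19, Section 5] has bounded budget.

### 5.1 Beating the linear predictor can require a layer at chance level

**Theorem 5.** *Let $d\ge2$, $0<\varepsilon\le1/3$, $T\ge0$ and $n>(16^{T+1}/\varepsilon^2)^{8d}$. There is a dataset with $n$ distinct inputs in $\mathbb R^d$ and scalar labels such that:*

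*(i) $\mathfrak R_{\rm lin}\le2\varepsilon^2\operatorname{Var}(y)$.*

*(ii) For every $\rho\in(0,1/2]$, some ReLU ResNet with two neurons per block, all $\rho_l\le\rho$, and budget at most $6+2\ln(1/\varepsilon)$ has $\operatorname{err}_L=0$.*

*(iii) Every near-identity ResNet with budget at most $T$ and $\operatorname{err}_L\le(1-2\varepsilon)\mathfrak R_{\rm lin}$ has a hidden layer with*
$$\operatorname{err}_l>(1-n^{-1/4})\operatorname{Var}(y).$$

The proof is in Appendix B. A constant predictor has error $\operatorname{Var}(y)$, so the deterioration in (iii) is asymptotically the largest possible. When $T\ge6+2\ln(1/\varepsilon)$, it occurs at *every* global minimum among near-identity networks of budget at most $T$, whatever their depth and block architecture.

The dataset consists of two densely sampled discs with label zero in a common hyperplane, and one point just above each disc. These two points have labels of opposite signs. To fit both, the network must turn one disc over relative to the other. While it does so, the discs lie near no common hyperplane, and no probe is useful.

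### 5.2 A logarithmic budget always suffices

For fixed $\varepsilon$, Theorem 5 says that a monotone exact fit needs budget $\Omega(\log n/d)-O(1)$. The factor $\prod_l(1+\rho_l)$ in the near-identity risk bound of [19] is then at least a constant times $n^{\Omega(1/d)}$, although it is bounded for the network in (ii). No dataset requires a larger order.

**Theorem 6.** *Let $d\ge2$ and $\rho\in(0,1/2]$. Any $n$ distinct points in $\mathbb R^d$ with any real labels are fitted exactly by a monotone near-identity ResNet with all $\rho_l\le\rho$ and budget at most $2+\frac{2\ln n}{d-1}$.*

The proof is in Appendix C. In particular, for large $T$ the sample size in Theorem 5 has to be exponential in $dT$.

## 6 Conclusion

The non-monotonicity observed in [19] can be necessary for beating a linear predictor, and it can be nearly total. In both of our settings, upper bounds match the cost of avoiding it. Both lower bounds rely on the representation having the same dimension as the input, and Proposition 2 shows why spare coordinates matter. The labels in Theorem 5 vanish at all but two points. We leave open how large the forced collapse can be for balanced binary labels.

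## A Proof of Theorem 3

### A.1 Lower bound

A *run* is a nonempty set of consecutive grid points on a line parallel to $e_1$. Start with the partition of the grid into its $n^{d-1}$ full lines. Process the neurons one at a time, block by block, and split each run according to whether the preactivation is positive.

When a neuron of block $l+1$ is processed, every neuron of the first $l$ blocks has constant status on each current run. So $h_l$ and the new preactivation are affine in $x_1$ on each run. The neuron therefore either leaves a run whole or *cuts* it into two runs.

**Lemma 7.** *In an $M$-admissible network, the runs $I$ cut by any one neuron satisfy*
$$\sum_I\min\{|I|,M\}\le31Mn^{d-1}.$$

*Proof.* Let the neuron belong to block $l+1$, and let $p=Wh_l+c$ be an optimal probe. Since $\mathfrak R_{\rm lin}\le\gamma^2\le M^3/n$, the triangle inequality gives
$$\mathbb E\|p(x)-x\|^2\le(\sqrt2+1)^2M^3/n\le6M^3/n. \tag{2}$$

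Suppose $W$ is singular. Then $a^Tp$ is constant for some unit vector $a$, so $6M^3/n\ge\operatorname{Var}(a^Tx)=(n^2-1)/12$. Hence $M\ge n/5$, and the claim follows from $\sum_I|I|\le n^d$.

Now suppose $W$ is invertible. A neuron with zero weight vector cuts nothing. Any other neuron has, up to a positive factor, the preactivation $a^Tp(x)-\theta$ for some unit vector $a$ and real $\theta$. Let $Z$ be the set of grid points with $|a^Tx-\theta|\le M$.

**Runs that meet $Z$.** Ball's theorem [3] states that every hyperplane section of the unit cube has volume at most $\sqrt2$. Let $\xi$ be uniform on $[-\frac12,\frac12]^d$ and independent of $x$. Then $x+\xi$ is uniform on a cube of side $n$, so $a^T(x+\xi)$ has density at most $\sqrt2/n$. Chebyshev's inequality gives $\Pr(|a^T\xi|\le1)\ge11/12$. Therefore
$$\frac{|Z|}{n^d}\le\frac{12}{11}\cdot\frac{\sqrt2\,(2M+2)}{n}\le\frac{5M}{n}.$$
On each line the points of $Z$ are consecutive, so at most two runs of that line meet $Z$ without lying inside it. The runs meeting $Z$ thus contribute at most $|Z|+2Mn^{d-1}\le7Mn^{d-1}$.

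**Runs that miss $Z$.** The quantity $a^Tx-\theta$ changes by at most $1$ between neighbors. On such a run $I$ it is therefore everywhere above $M$ or everywhere below $-M$. Since $I$ is cut, $a^Tp-\theta$ takes both a positive and a nonpositive value on $I$. So the affine function $\delta=a^T(p-x)$ has $\max_I|\delta|\ge M$.

Any affine function $\delta$ on $r$ consecutive integers satisfies
$$\max\delta^2\le\Big(\frac1r+\frac{3(r-1)}{r(r+1)}\Big)\sum\delta^2\le\frac4r\sum\delta^2 .$$
This follows from Cauchy–Schwarz after expanding $\delta$ in the constant and the centered index. Hence $\sum_I\delta^2\ge|I|M^2/4$. The runs are disjoint, so (2) bounds their total length by $24Mn^{d-1}$. Adding the two contributions proves the lemma. ∎

**Counting runs.** Put $\psi(r)=r\ln(1+M/r)$. This function is increasing, and $\ln M\le\psi(r)\le M$ for $r\ge1$. For $r=r_1+r_2$ we have
$$\psi(r_1)+\psi(r_2)-\psi(r)\le\min\{r,M\}.$$
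The bound $M$ follows from $\psi(r_1)\le\psi(r)$ and $\psi(r_2)\le M$. For the bound $r$, the left side is at most $r_1\ln(r/r_1)+r_2\ln(r/r_2)\le r\ln2$.

The potential $\sum_I\psi(|I|)$ starts at no more than $Mn^{d-1}$. By Lemma 7, each neuron raises it by at most $31Mn^{d-1}$. Every run contributes at least $\ln M$, so the final number of runs is
$$Q\le32\,SMn^{d-1}/\ln M .$$

**From runs to risk.** Project the alternating sign vector of length $r$ onto the affine functions. The projection has squared norm $1/r$ for odd $r$ and $3r/(r^2-1)$ for even $r$. Both are at most $2$.

Any probe $f$ of the last layer is affine on each final run $I$, and so is $f_1-x_1$. Its squared error on $I$ is therefore at least $\gamma^2(|I|-2)$. Summing over the runs gives
$$\operatorname{err}_L\ge\gamma^2\big(1-2Q/n^d\big)\ge\gamma^2\Big(1-\frac{64\,SM}{n\ln M}\Big).$$
Since $\gamma^2\ge\mathfrak R_{\rm lin}$ and $\operatorname{err}_L\ge0$, part (i) follows.

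### A.2 Upper bound

Let $m$ be the largest power of two not exceeding $\max\{2,M/2\}$. Then $M/4\le m\le M$, and $m$ divides $n$. Split $\{0,\dots,n-1\}$ into $n/m$ consecutive windows of length $m$. Apply a translate of Proposition 1 to the first coordinate, one window after another. Each point stays in the convex hull of its own window, so work on one window does not move the others. The result is an exact fit of size at most $6(n/m)\log_2m\le24(n/M)\log_2M$.

To check admissibility, use the identity probe. Points outside the active window have error at most $\gamma$, and points inside it have error at most $m$. If $m\ge4$, then $m\le M/2$ and
$$\operatorname{err}_l\le\gamma^2+m^3/n\le\gamma^2+M^3/(8n).$$
If $m=2$, each window is finished in one block, so $\operatorname{err}_l\le\gamma^2$. Finally, $\gamma^2-\mathfrak R_{\rm lin}\le\gamma^2/5\le M^3/(5n)$. This proves (ii). ∎

## B Proof of Theorem 5

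Put $t=n^{-1/(8d)}$ and $K=4^T$. The assumption on $n$ reads
$$16K^2t<\varepsilon^2,\qquad\text{which implies}\qquad K^2t<1/144. \tag{3}$$

### B.1 The dataset and part (i)

Let $c_+=-8e_1$ and $c_-=0$, and define the discs $D_\pm=\{x:x_d=0,\ \|x-c_\pm\|\le1\}$. The dataset contains
$$a_+=c_++te_d\ \text{ with label }1,\qquad a_-=c_-+\varepsilon^2te_d\ \text{ with label }-\varepsilon.$$
The other $n-2$ points lie in the discs and have label $0$. We choose them so that

$$\text{every point of either disc has at least }\sqrt n\text{ data points within distance }2t^2. \tag{4}$$

To do this, take a $t^2$-net of each disc with at most $(3/t^2)^{d-1}\le t^{-3d}=n^{3/8}$ points. Place $\lceil\sqrt n\rceil$ distinct points of the disc within $t^2$ of each net point. This uses at most $4n^{7/8}\le n-2$ points, and the rest go anywhere in the discs.

The inputs have diameter at most $10$. Since $n>1/\varepsilon^2$,
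$$n\operatorname{Var}(y)=1+\varepsilon^2-(1-\varepsilon)^2/n\ge1.$$
The predictor $x_d/t$ errs only at $a_-$, so
$$n\,\mathfrak R_{\rm lin}\le\varepsilon^2(1+\varepsilon)^2\le2\varepsilon^2. \tag{5}$$
This proves (i).

### B.2 An exact fit with small budget

The function $\varphi(\tau)=2\sigma(\tau+2)-\sigma(\tau+4)$ is 1-Lipschitz. It vanishes for $\tau\le-4$ and equals $\tau$ for $\tau\ge-2$. Let $u_1=(e_1+e_d)/\sqrt2$ and $u_2=(e_1-e_d)/\sqrt2$. All our blocks have the form
$$z\mapsto z+\alpha v\,\varphi(u^Tz),\qquad\|v\|=1,\quad u\in\{u_1,u_2,e_1\}.$$
Such a block uses budget $|\alpha|$. It fixes $D_+$ and $a_+$, since $u^Tz\le1-8/\sqrt2<-4$ there.

Write $(\zeta_1,\zeta_2)=(u_1^Tz,u_2^Tz)$. The three shears
$$(\zeta_1,\zeta_2)\to(\zeta_1-\zeta_2,\ \zeta_2)\to(\zeta_1-\zeta_2,\ \zeta_1)\to(-\zeta_2,\ \zeta_1)$$
compose to a quarter-turn of the $(e_1,e_d)$-plane. For $\|z\|\le1$, the coordinate read by each shear is at least $-2$ and is unchanged by that shear. So on the unit ball each shear is a composition of arbitrarily small blocks of the above form, with total budget $1$.

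Apply this quarter-turn. Now $D_-$ lies in $\{z_1=0\}$, and $a_-$ is at $\pm\varepsilon^2te_1$. Next apply $j$ blocks with $u=v=e_1$ and $(1+\alpha)^j=1/\varepsilon$, where $j$ is large enough that $\alpha\le\rho$. They fix the disc and move the point to $\pm\varepsilon te_1$, using budget $j\alpha\le2\ln(1/\varepsilon)$.

A second quarter-turn returns the disc to $\{z_d=0\}$ and puts the point at $-\varepsilon te_d$. The probe $z_d/t$ now fits every label, which proves (ii).

### B.3 The collapse

Consider a near-identity ResNet with budget at most $T$. Each block is a bijection of $\mathbb R^d$, by the contraction principle. For $0\le\rho\le1/2$ we have $4^{-\rho}\le1-\rho$ and $1+\rho\le4^\rho$. Hence every $h_l$ and its inverse are $K$-Lipschitz.

The next lemma assigns an orientation to a disc whose image is nearly flat. Balls $B(\cdot,\cdot)$ are open.

**Lemma 8.** *Let $h$ be a bijection of $\mathbb R^d$ such that $h$ and $h^{-1}$ are $K$-Lipschitz. Let $D$ be one of the discs, with center $c$. Let $q$ be an affine function with unit gradient such that $|q\circ h|\le s$ on $D$, where $0<10K^3s<1$. Then there is a unique $\chi\in\{\pm1\}$ such that*
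$$\chi\,x_d\,q(h(x))>0\quad\text{whenever }\|x-c\|<K^{-2}\text{ and }|q(h(x))|>s. \tag{6}$$
*Moreover, $\chi\,q(h(c+\tau e_d))>0$ whenever $Ks<\tau\le1/(2K^2)$.*

*Proof.* The two sets $A^\pm=\{z\in B(h(c),1/K):\pm q(z)>s\}$ are convex. Their preimages are connected, lie in $B(c,1)$, and avoid $D$. So $x_d$ has a constant nonzero sign on each preimage.

Let $r=1/(2K^2)$. The image of each of the balls $B(c\pm re_d,r)$ lies in $B(h(c),1/K)$ and contains a ball of radius $r/K>s$. It cannot fit inside the slab $\{|q|\le s\}$, so it meets $A^+\cup A^-$. Thus both signs of $x_d$ occur, and the two preimages carry opposite signs. This gives (6) and uniqueness.

For the last claim, (6) gives $\chi q\ge-s$ on the image of $B(c+\tau e_d,\tau)$. That image contains $B(h(c+\tau e_d),\tau/K)$. Therefore $\chi q(h(c+\tau e_d))\ge\tau/K-s>0$. ∎

Assume that $\operatorname{err}_l\le(1-n^{-1/4})\operatorname{Var}(y)$ for all $0\le l\le L$. We show that $\operatorname{err}_L>(1-2\varepsilon)\mathfrak R_{\rm lin}$.

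**Step 1: the discs stay near a common hyperplane.** An optimal probe of layer $l$ is nonconstant on the data. Write it as $\bar y+\lambda_lq_l(h_l(x))$, where $\bar y=\mathbb Ey$, $\lambda_l>0$, and $q_l$ is affine with unit gradient $w_l$.

Let $g_1,\dots,g_n$ be the values of $q_l\circ h_l$ on the data. They have mean zero, so $|g_i|\le10K$ and $|\sum_ig_iy_i|\le10K(1+\varepsilon)\le14K$. The least-squares formula gives
$$\frac{(\sum_ig_iy_i)^2}{\sum_ig_i^2}=n\big(\operatorname{Var}(y)-\operatorname{err}_l\big)\ge n^{-1/4},$$
so $\sum_ig_i^2\le(14K)^2n^{1/4}$. Any set of at least $\sqrt n$ data points therefore contains one with $|g_i|\le14Kn^{-1/8}=14Kt^d\le14Kt^2$. By (4),
$$|q_l\circ h_l|\le s:=16Kt^2\quad\text{on }D_+\cup D_-.$$
By (3), $10K^3s=160(K^2t)^2<1$. Lemma 8 thus gives signs $\chi_l^+$ and $\chi_l^-$ for the two discs.

**Step 2: the two signs agree at every layer.** For $l=0$ and either center $c$, the point $x=c+10sw_0$ has $\|x-c\|<K^{-2}$ and $q_0(x)>s$. By (6), both $\chi_0^+$ and $\chi_0^-$ equal the sign of $w_0^Te_d$.

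Now compare layers $l-1$ and $l$. Negating $q_l$ reverses both $\chi_l^+$ and $\chi_l^-$ and preserves their product. For this comparison we may therefore assume $w_{l-1}^Tw_l\ge0$. The unit bisector $v$ of these two vectors has inner product at least $1/\sqrt2$ with each.

For either center $c$, let $x=h_{l-1}^{-1}(h_{l-1}(c)+10sv)$. Then $\|x-c\|\le10Ks<K^{-2}$. Because $\rho_l\le1/2$, the vector $h_l(x)-h_l(c)$ is within $5s$ of $10sv$. Hence
$$q_{l-1}(h_{l-1}(x))\ge\frac{10s}{\sqrt2}-s>s,\qquad q_l(h_l(x))\ge\frac{10s}{\sqrt2}-6s>s.$$
By (6), the sign of this disc at both layers equals the sign of $x_d$. So the product $\chi_l^+\chi_l^-$ does not depend on $l$, and $\chi_L^+=\chi_L^-$.

**Step 3: equal signs prevent a good fit.** By (3), both $\tau=t$ and $\tau=\varepsilon^2t$ lie in $(Ks,\,1/(2K^2)]$. Lemma 8 shows that $q_L(h_L(a_+))$ and $q_L(h_L(a_-))$ have the same sign. The two predictions thus lie on the same side of $\bar y=(1-\varepsilon)/n$.

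If both are above $\bar y$, the error at $a_-$ exceeds $\varepsilon$. If both are below, the error at $a_+$ exceeds $1-1/n>\varepsilon$. With (5), we obtain
$$\operatorname{err}_L>\frac{\varepsilon^2}{n}\ge\frac{\mathfrak R_{\rm lin}}{(1+\varepsilon)^2}\ge(1-2\varepsilon)\mathfrak R_{\rm lin}.$$
A network as in (iii) therefore violates our assumption at some layer. By (i), that layer is neither $0$ nor $L$. ∎

## C Proof of Theorem 6

Here $x_1,\dots,x_n$ denote the data points. The plan is to compress one direction and then gradually overwrite it with the labels.

**Choosing the direction.** Let $e$ be a uniformly random unit vector, $P=I-ee^T$, and $\theta=n^{-2/(d-1)}$. For a fixed unit vector $v$, the density of $\|Pv\|$ on $(0,1)$ is proportional to $r^{d-2}(1-r^2)^{-1/2}$. Substituting $r=\theta r'$ gives $\Pr(\|Pv\|\le\theta)\le\theta^{d-1}=n^{-2}$. By a union bound, we can fix $e$ such that
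$$\|P(x_i-x_j)\|\ge\theta\|x_i-x_j\|\qquad\text{for all }i,j.$$

**Compressing.** Apply $k$ blocks $z\mapsto z-\alpha ee^Tz$ with $(1-\alpha)^k=\theta/2$, where $k$ is large enough that $\alpha\le\rho$. They use budget $k\alpha\le\ln(2/\theta)$. They are linear and invertible, so the probe error does not change. The $i$-th point is now $Px_i+a_ie$, where $|a_i-a_j|\le\frac12\|Px_i-Px_j\|$.

**Overwriting.** Choose $\eta\ne0$ so small that $|\eta(y_i-y_j)|\le\frac12\|Px_i-Px_j\|$ for all $i,j$. Its sign is fixed below. The assignment $Px_i\mapsto\eta y_i-a_i$ is 1-Lipschitz. By McShane's theorem [12], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Let $g$ be such an extension.

Apply $k'\ge1/\rho$ blocks $z\mapsto z+e\,g(Pz)/k'$, with total budget $1$. They leave $Pz$ unchanged. After a fraction $\tau$ of them, the $e$-coordinate of the $i$-th point is $(1-\tau)a_i+\tau\eta y_i$. At $\tau=1$ the fit is exact, and the whole budget is at most $1+\ln2+2\ln n/(d-1)$.

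**Monotonicity.** Let $\tilde a,\tilde y\in\mathbb R^n$ be the residuals of $(a_i)$ and $(y_i)$ after least-squares regression on affine functions of $Px_i$. If $\tilde y=0$, all errors vanish. Otherwise choose the sign of $\eta$ so that $\tilde a=\kappa\eta\tilde y+r$ with $\kappa\ge0$ and $r\perp\tilde y$. For $\tau<1$, the probe error is $1/n$ times the squared distance from $\tilde y$ to the span of
$$\Big(\kappa+\frac{\tau}{1-\tau}\Big)\eta\tilde y+r .$$
The component along $\tilde y$ grows in magnitude with $\tau$, while the orthogonal component stays fixed. The distance is therefore nonincreasing, and the network is monotone. ∎
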